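# Low-Pass Filtering in Self-Attention via a Single Matrix Identity: From Counterexample to Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Oversmoothing in deep Transformers is often explained by a theorem of Wang et al. (2022): repeated application of a softmax matrix makes the high-frequency part of any signal negligible relative to its Direct-Current (DC) part. Their proof relies on the Perron–Frobenius theorem and the Jordan form. In this paper, we derive the result from **one matrix identity**, $A(I-A)=(I-A)B$, where $B$ is the attention matrix $A$ with its smallest entry subtracted throughout. The proof needs no spectral theory, monotone sequence, fixed-point theorem or stationary distribution. The theorem as printed is false for some signals, and our argument shows that it **holds exactly outside the range of $I-A$**, which is a hyperplane. We also give a short proof of the accompanying smoothing bound, with a smaller constant.

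## 1 Introduction

Self-attention (Vaswani et al., 2017) is the operation by which a Vision Transformer (Dosovitskiy et al., 2021) mixes its image patches. When it is stacked many times, the patches tend to become indistinguishable. Wang et al. (2022) explain this in the Fourier domain. Their main result, Theorem 1, says that every softmax matrix is a low-pass filter.

Two questions remain about this result. The first is how much machinery it needs. The original proof is spectral. Markov chain theory offers shorter routes, which either track the extreme entries of the iterates or compare the iterates with a stationary distribution. The second question is for which signals it holds. The theorem concerns a ratio, and the denominator can decay as fast as the numerator.

We answer both questions with one computation. It writes each iterate as a fixed constant vector plus an explicit remainder that decays geometrically. The paper contributes the following:

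- We prove the low-pass theorem, with a geometric rate, in a few lines of matrix algebra. Section 2.4 compares the proof with the shortest earlier ones we know.
- We give a $2\times2$ counterexample to the printed statement and determine all exceptional signals. Our theorem covers every pair of matrix and signal for which the printed conclusion is true.
- We recover the corollary on products and sharpen the smoothing bound of Wang et al. (2022). No result of theirs is used.

## 2 When Is Attention a Low-Pass Filter?

### 2.1 Notation and Preliminaries

**Attention matrices.** Let $\mathbf 1\in\mathbb R^n$ be the all-one vector. For $P\in\mathbb R^{n\times n}$, the matrix $A=\operatorname{softmax}(P)$ has entries $A_{ij}=e^{P_{ij}}/\sum_k e^{P_{ik}}$. These entries are positive and $A\mathbf 1=\mathbf 1$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

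**Frequency components.** The zero-frequency Fourier vector is $\mathbf 1/\sqrt n$. The DC and high-frequency components of a signal $x\in\mathbb R^n$ are therefore the orthogonal projections

$$\mathcal{DC}[x]=\tfrac1n\mathbf 1\mathbf 1^Tx,\qquad \mathcal{HC}[x]=x-\mathcal{DC}[x].$$

Both act on matrices column by column.

**Definition 1.** A matrix $A$ is *low-pass on* $z\in\mathbb R^n$ if the ratio

$$r_t(z)=\frac{\|\mathcal{HC}[A^tz]\|_2}{\|\mathcal{DC}[A^tz]\|_2}$$

is defined for all large $t$ and tends to $0$.

In these terms, Theorem 1 of Wang et al. (2022) asserts that every softmax matrix is low-pass on every $z$.

### 2.2 Attention Is Low-Pass Outside One Hyperplane

That assertion cannot be proved as it stands. Take

$$A=\operatorname{softmax}\begin{pmatrix}0&0\\0&\log3\end{pmatrix}=\begin{pmatrix}1/2&1/2\\1/4&3/4\end{pmatrix},\qquad z=\begin{pmatrix}2\\-1\end{pmatrix}.$$

Then $Az=z/4$, while $\mathcal{DC}[z]=(\tfrac12,\tfrac12)^T$ and $\mathcal{HC}[z]=(\tfrac32,-\tfrac32)^T$. Hence $r_t(z)=3$ for every $t$. The error is in Appendix B.1 of that paper, where $\mathcal{DC}[A^tz]$ is replaced by $z-\mathcal{HC}[A^tz]$ instead of $A^tz-\mathcal{HC}[A^tz]$. The exact statement is the following.

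**Theorem 1** (low-pass criterion). *Let $A=\operatorname{softmax}(P)$ with $P\in\mathbb R^{n\times n}$. Put $\varepsilon=\min_{i,j}A_{ij}$ and $q=1-n\varepsilon\in[0,1)$, and let $V$ be the range of $I-A$. For every $z\in\mathbb R^n$ there is $c\in\mathbb R$ with $A^tz=c\mathbf 1+O(q^t)$. Moreover:*

*(a) If $z\notin V$, then $A$ is low-pass on $z$, and $r_t(z)=O(q^t)$.*

*(b) If $z\in V$, then $r_t(z)\ge1/\sqrt n$ whenever it is defined, so $A$ is not low-pass on $z$.*

*(c) $V$ is a hyperplane.*

The implied constants depend on $A$ and $z$. The idea is that $I-A$ annihilates constant vectors, so it cannot distinguish $A$ from $B=A-\varepsilon\mathbf 1\mathbf 1^T$, whose powers vanish. Appendix A.1 gives the complete proof.

By (a) and (c), every softmax matrix is low-pass on almost every signal. By (b), no further signal can be included. The convergence of $A^tz$ to a constant vector, which is what the original argument does establish, is retained for all $z$.

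Since each layer has its own attention matrix, Wang et al. (2022) also treat products. Their corollary holds with the same correction (Appendix A.2).

**Corollary 2.** *Theorem 1 holds for $A=A_L\cdots A_1$, where $L\ge 1$ and each $A_k$ is an $n\times n$ softmax matrix.*

Subtracting a constant from $A$ also measures the effect of a single layer. Here we subtract the mean entry instead of the smallest one.

**Theorem 3** (smoothing by one layer). *Let $A=\operatorname{softmax}(P)$ and $\alpha=\max_{i,j}|P_{ij}|$. For all $X\in\mathbb R^{n\times d}$ and $W_V\in\mathbb R^{d\times d}$,*

$$\|\mathcal{HC}[AXW_V]\|_F\le\sqrt{\frac{ne^{2\alpha}}{e^{2\alpha}+n-1}-1}\;\|W_V\|_2\,\|\mathcal{HC}[X]\|_F .$$

*If $P=XW_Q(XW_K)^T/\sqrt d$ and every row of $X$ has Euclidean norm at most $\gamma$, then $\alpha\le\gamma^2\|W_QW_K^T\|_2/\sqrt d$.*

The proof is in Appendix A.3. Theorem 3 of Wang et al. (2022) is this bound without the final $-1$ under the root. Their square root is always at least $1$. Ours vanishes at $\alpha=0$ and is below $1$ whenever $e^{2\alpha}\le2$.

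### 2.3 Consequences of the Argument

**Which signals are exceptional?** The proof shows that $A^tz\to0$ for $z\in V$. A nonzero signal with nonnegative entries is therefore never exceptional, since all entries of $A^tz$ are at least $\min_i(Az)_i>0$ for $t\ge1$. In general, let $\pi$ be the normal vector of $V$ with $\pi^T\mathbf 1=1$. Then $\pi^TA=\pi^T$, and $z$ is exceptional exactly when $\pi^Tz=0$. The stationary distribution thus appears as a by-product.

**Is positivity essential?** The proof that $r_t(z)\to0$ for $z\notin V$ uses only two facts: $A\mathbf 1=\mathbf 1$, and $(A-\mathbf 1v^T)^t\to0$ for some vector $v$. For causally masked attention, take $v=(\min_iA_{i1},0,\dots,0)^T$.

**Does AttnScale change the conclusion?** The AttnScale matrix of Wang et al. (2022) is $\hat A=(1+\omega)A-\frac\omega n\mathbf 1\mathbf 1^T$, and it may have negative entries. It fixes $\mathbf 1$ and differs from $(1+\omega)B$ by a multiple of $\mathbf 1\mathbf 1^T$. As long as $|1+\omega|\,q<1$, it is therefore low-pass outside the range of $I-\hat A$.

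### 2.4 Connections to Existing Proofs

The convergence of powers of a positive stochastic matrix goes back to Markov (1906), and Biswas (2022) surveys its proofs. Two families are already much shorter than the spectral argument, so they are the relevant benchmarks.

The first follows the smallest and largest entries, $m_t$ and $M_t$, of $A^tz$ (Markov, 1906; Panconesi, 2005). Its shortest form known to us is due to Dahiya and is reported by Biswas (2022, Section 3.1). One proves $m_{t+1}\ge m_t+\varepsilon(M_t-m_t)$, observes that $m_t$ is monotone and bounded, and passes to the limit. This shows that a limit exists without computing it. The low-pass property depends on whether that limit is zero, so identifying $V$ takes a further step. The rate takes another.

The second is the argument of Doeblin (1938); see Levin and Peres (2017, Theorem 4.9) and Forré (2026, Section 1.3). One obtains a stationary distribution, by a fixed-point theorem or a separate construction, and shows that the distance to it contracts. For PageRank, the stationary distribution is constructed by solving a linear system (Langville and Meyer, 2004). One then checks that the solution is normalized and stationary before running the contraction.

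Our proof omits the central steps of both families. It tracks no entries of $A^tz$, invokes no principle for the existence of a limit, and has no stationary vector to construct or verify. Its only estimate is that a nonnegative number in a row is at most the row sum. The limit, the rate and the condition $z\notin V$ are read off together. For convergence alone, Dahiya's proof is also only a few lines, and our gain there lies in what is assumed rather than in length. The saving in steps comes when the whole criterion is proved.

The ingredients are classical, and we do not claim them. Removing a common part from all rows is Doeblin's idea. The matrix $I-B$ is that of the PageRank system, and its inverse is a generalized fundamental matrix in the sense of Kemeny (1981). Closed forms for the iterates, closely related to Eqn. (3) below, are known for PageRank (Brezinski and Redivo-Zaglia, 2006). What we add is the direct derivation from $A(I-A)=(I-A)B$, the corrected low-pass statement, and the smaller constant in Theorem 3. We have not seen these elsewhere.

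## 3 Related Work

**Attention as a filter.** The theorem of Wang et al. (2022) is restated for all signals by Bai et al. (2022), Nguyen et al. (2023) and Wi et al. (2025), the last with a proof by Jordan form. Those statements also need an exceptional set. Dovonon et al. (2024) question oversmoothing on different grounds: with a residual connection, the outcome depends on the spectrum of the value and projection weights.

**Collapse in deep attention networks.** Dong et al. (2021) study the loss of rank under pure attention. Wu et al. (2024) prove exponential collapse for masked attention, and Biccari et al. (2026) apply Doeblin–Dobrushin contraction to attention rollout. These works allow a new matrix at every layer. Our identity, like the theorem it proves, concerns the powers of one matrix or of one finite product.

## 4 Conclusion

We have shown that a softmax matrix $A$ is low-pass on a signal exactly when the signal is not of the form $y-Ay$. This corrects the main theorem of Wang et al. (2022) and keeps every true case of it. The proof consists of subtracting the smallest entry of $A$, solving one linear system and applying one identity.

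## A Deferred Proofs

### A.1 Proof of Theorem 1

**Convergence and part (a).** The matrix $B=A-\varepsilon\mathbf 1\mathbf 1^T$ is nonnegative and $B^t\mathbf 1=q^t\mathbf 1$, so every entry of $B^t$ lies in $[0,q^t]$. In particular $B$ fixes no nonzero vector, so $I-B$ is invertible and we can write

$$z=(I-B)y=c\mathbf 1+(I-A)y,\qquad c=\varepsilon\mathbf 1^Ty. \tag{1}$$

Since $(I-A)\mathbf 1=0$, we have

$$A(I-A)=(I-A)A=(I-A)B. \tag{2}$$

Applying $A$ to Eqn. (1) $t$ times therefore gives

$$A^tz=c\mathbf 1+(I-A)B^ty=c\mathbf 1+O(q^t). \tag{3}$$

If $z\notin V$, then $c\ne0$ by Eqn. (1). The numerator of $r_t(z)$ is then $O(q^t)$, and the denominator tends to $\sqrt n\,|c|>0$. ∎

This completes the proof of the low-pass property. The remaining two parts show that the hypothesis on $z$ is necessary and excludes only a hyperplane.

**Part (b).** By Eqn. (2), $A$ maps $V$ into itself, and $A^sx\to0$ as $s\to\infty$ for every $x\in V$. Let $z\in V$ and $x=A^tz$. Then

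$$A^s\,\mathcal{HC}[x]=A^sx-\mathcal{DC}[x]\longrightarrow-\mathcal{DC}[x].$$

Each row of $A$ takes an average, so $A$ does not increase $\|\cdot\|_\infty$. Hence

$$\|\mathcal{DC}[x]\|_2/\sqrt n=\|\mathcal{DC}[x]\|_\infty\le\|\mathcal{HC}[x]\|_\infty\le\|\mathcal{HC}[x]\|_2 .\qquad∎$$

**Part (c).** By Eqn. (1), $V$ and $\mathbf 1$ span $\mathbb R^n$. Also $\mathbf 1\notin V$, because $A^s\mathbf 1=\mathbf 1$ does not tend to $0$. ∎

### A.2 Proof of Corollary 2

Each factor has positive entries and fixes $\mathbf 1$, so the same is true of $A$. Thus $A=\operatorname{softmax}(P)$ with $P_{ij}=\log A_{ij}$, and Theorem 1 applies. ∎

### A.3 Proof of Theorem 3

Let $C=A-\frac1n\mathbf 1\mathbf 1^T$, the matrix that Wang et al. (2022) rescale in AttnScale. Since $\mathcal{HC}$ and $C$ both annihilate constant columns,

$$\mathcal{HC}[AXW_V]=\mathcal{HC}[CXW_V]=\mathcal{HC}\big[C\,\mathcal{HC}[X]\,W_V\big].$$

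As $\mathcal{HC}$ is an orthogonal projection, the Frobenius norm of this matrix is at most $\|C\|_F\,\|\mathcal{HC}[X]\|_F\,\|W_V\|_2$. The entries of $A$ sum to $n$, so

$$\|C\|_F^2=\sum_{i,j}A_{ij}^2-1\le n\max_{i,j}A_{ij}-1 .$$

The last two steps are as in Wang et al. (2022). First,

$$\frac1{A_{ij}}=1+\sum_{k\ne j}e^{P_{ik}-P_{ij}}\ge1+(n-1)e^{-2\alpha},$$

so $A_{ij}\le e^{2\alpha}/(e^{2\alpha}+n-1)$, which proves the bound. Second, for dot-product attention with rows $x_i^T$ of $X$, the Cauchy–Schwarz inequality gives

$$|P_{ij}|=\frac{|x_i^TW_QW_K^Tx_j|}{\sqrt d}\le\frac{\gamma^2\|W_QW_K^T\|_2}{\sqrt d}.\qquad∎$$
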